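# Direct search for bilevel programming problems without the constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Mersha and Dempe showed that a direct search method finds a Clarke stationary point of a bilevel programming problem if the convex lower level problem is strongly stable, the constant rank constraint qualification holds, and the cosine measure $\rho$ of the search directions tends to one. We determine what remains true without constant rank, for problems with $n\ge2$ upper level variables and bounded level sets. A requirement $1-\rho\le\chi(t)$, where $\chi$ is a positive nondecreasing function of the step size, guarantees a Clarke stationary accumulation point if and only if $\liminf_{t\downarrow0}\chi(t)/t^2=0$. The counterexample has polynomial data, uses complete grids of directions, and works for every order in which they are tried. If the rank of the active lower level gradients falls short of their number by at most $\ell$, where $1\le\ell<n$, then slightly more than $t^{-\ell}$ directions give limiting stationarity. For direction sets prescribed by the step size, this exponent cannot be lowered.

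**Keywords** Bilevel programming · Direct search algorithm · Strong stability · Constant rank constraint qualification · Lower bound

## 1 Introduction

In a bilevel programming problem a leader chooses a vector $x$, a follower answers with an optimal solution $y$ of a problem depending on $x$, and the leader's cost depends on both decisions. We consider

$$F(x,y)\to\min_x, \tag{1.1}$$

where $y$ solves

$$f(x,y)\to\min_y,\qquad g(x,y)\le0,\qquad h(x,y)=0. \tag{1.2}$$

Here $x\in\mathbb R^n$ with $n\ge2$, $y\in\mathbb R^m$, and $g,h$ have $p$ and $q$ components. The function $F$ is $C^1$ and $f,g,h$ are $C^2$. The functions $f(x,\cdot)$, $g_i(x,\cdot)$ are convex and $h(x,\cdot)$ is affine. Let $L=f+\lambda^\top g+\mu^\top h$, let $\Lambda(x,y)$ be the set of Lagrange multipliers, and put $I(x,y):=\{i:g_i(x,y)=0\}$. The *active gradients* are the vectors $\nabla_yg_i$, $i\in I(x,y)$, and $\nabla_yh_j$, $j=1,\dots,q$.

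**Definition 1.1** Condition (MFCQ) holds at $(x,y)$ if the gradients $\nabla_yh_j$ are linearly independent and some $r$ satisfies $\nabla_yh\,r=0$ and $\nabla_yg_i\,r<0$ for all $i\in I(x,y)$.

**Definition 1.2** Condition (SSOC) holds at $(x,y)$ if, for every $(\lambda,\mu)\in\Lambda(x,y)$, the matrix $\nabla^2_{yy}L(x,y,\lambda,\mu)$ is positive definite on
$$\{r:\nabla_yh\,r=0,\ \nabla_yg_i\,r=0\text{ whenever }\lambda_i>0\}.$$

**Definition 1.3** Condition (CRCQ) holds at $(x,y)$ if every subfamily of the active gradients has constant rank near $(x,y)$. The *defect* at $(x,y)$ is the number of active gradients minus their rank.

**Assumption 1** *For every $x$, problem (1.2) has an optimal solution $y(x)$ at which (MFCQ) and (SSOC) hold. The function $\mathcal F(x):=F(x,y(x))$ has bounded level sets.*

By convexity and (SSOC), $y(x)$ is unique. It is strongly stable in the sense of Kojima [8], and in particular continuous in $x$. We write $\mathcal P(n)$ for the class of problems satisfying Assumption 1, and $\mathcal P(n,\ell)$ for those whose defect is at most $\ell$ at every point $(x,y(x))$.

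Mersha and Dempe [10, Theorem 4.12] assume (CRCQ) in addition. They prove that a direct search method has a Clarke stationary accumulation point whenever the cosine measure $\rho$ of its direction sets tends to one, at any rate. We ask how far this theorem extends under strong stability alone, and obtain the following answers.

1. The theorem is false on $\mathcal P(n)$. For every $c>0$ it fails on a polynomial problem, although the direction sets are nested and satisfy $1-\rho\le ct^2$, where $t$ is the step size. It becomes true if $1-\rho=o(t^2)$. Theorem 5.5 characterizes the monotone rates that suffice.
2. On $\mathcal P(n,\ell)$, $1\le\ell<n$, any number of directions growing faster than $t^{-\ell}$ suffices if the directions are suitably placed (Corollary 4.3). This even gives limiting stationarity. For sets prescribed by the step size, the count is optimal for that conclusion up to logarithmic factors (Theorem 5.6).

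The positive results rest on an estimate which confines the non-Lipschitz behavior of $y(\cdot)$ to $\ell$ directions at each point.

## 2 Hölder continuous solution functions

Under (CRCQ) the function $y(\cdot)$ is piecewise continuously differentiable [13]. Without it, $y(\cdot)$ need not be locally Lipschitz continuous, as Robinson [14] showed. Gfrerer [7] proved that it is still locally Hölder continuous with exponent $1/2$. We need the following refinement. Norms without a subscript are Euclidean or spectral.

**Theorem 2.1** *Let Assumption 1 hold and let $\ell$ be the defect at $(\bar x,y(\bar x))$. There are a neighborhood $U$ of $\bar x$, a constant $C$, and matrices $B(x)\in\mathbb R^{\ell\times n}$ with $\|B(x)\|\le1$ such that*
$$\|y(x')-y(x)\|\le C\left(\|x'-x\|+\|B(x)(x'-x)\|^{1/2}\right)\quad\text{for all }x,x'\in U. \tag{2.1}$$
*The same estimate, with another constant, holds for $|\mathcal F(x')-\mathcal F(x)|$.*

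*Proof* Write $w=(x,y(x))$, $\bar w=(\bar x,y(\bar x))$, $I=I(\bar w)$ and $c=(g_I,h)$, and let $s$ be the number of components of $c$. Near $\bar x$ the other constraints are inactive, so multipliers are vectors $\pi\in\mathbb R^s$. By (MFCQ) they are locally bounded.

Choose $s-\ell$ independent columns of $\nabla_yc(\bar w)$. The same columns of $\nabla_yc(w)$ are uniformly independent near $\bar w$. Let the columns of $Z(w)\in\mathbb R^{s\times\ell}$ be an orthonormal basis of their orthogonal complement. Then
$$\|\nu-Z(w)Z(w)^\top\nu\|\le C\|\nabla_yc(w)^\top\nu\|\quad\text{for all }\nu\in\mathbb R^s. \tag{2.2}$$
Put $B(x):=Z(w)^\top\nabla_xc(w)$. These matrices are bounded and can be rescaled at the end.

Suppose that (2.1) fails for every $U$ and $C$. We omit sequence indices and write $\Delta$ for the difference of a primed and an unprimed quantity. There are sequences $x,x'\to\bar x$ such that $\alpha:=\|\Delta y\|$ is positive, tends to zero, and
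$$\Delta x=o(\alpha),\qquad B(x)\Delta x=o(\alpha^2).$$
Take multipliers $\pi,\pi'$ at $w,w'$. After passing to a subsequence, both converge and $\Delta y/\alpha\to r\ne0$. Their mean $\hat\pi$ converges to some $\bar\pi\in\Lambda(\bar w)$. Set
$$Q:=\nabla_{yy}^2L(\bar w,\bar\pi),\qquad (A_x,A_y):=\tfrac12\big(\nabla c(w)+\nabla c(w')\big).$$
The stationarity conditions at $w$ and $w'$ give
$$-A_y^\top\Delta\pi=\nabla_yL(w',\hat\pi)^\top-\nabla_yL(w,\hat\pi)^\top=Q\Delta y+o(\alpha). \tag{2.3}$$
Hence $\nabla_yc(w)^\top\Delta\pi=O(\alpha)$, and (2.2) yields
$$\Delta\pi^\top A_x\Delta x=\big(Z(w)^\top\Delta\pi\big)^\top B(x)\Delta x+O(\alpha\|\Delta x\|)=o(\alpha^2).$$

Since $c$ is $C^2$, the trapezoidal rule gives $\Delta c=A_x\Delta x+A_y\Delta y+o(\alpha^2)$. Multiply by $\Delta\pi$ and use complementarity and (2.3):
$$0\le\sum_{i\in I}\big(\pi_i|g_i(w')|+\pi_i'|g_i(w)|\big)=\Delta\pi^\top\Delta c=-\Delta y^\top Q\Delta y+o(\alpha^2). \tag{2.4}$$
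Thus $r^\top Qr\le0$.

Let $i\in I$ with $\bar\pi_i>0$. One of $\pi_i,\pi'_i$ stays away from zero. Therefore one of $g_i(w),g_i(w')$ vanishes, and the other is $O(\alpha^2)$ by (2.4). Dividing their difference by $\alpha$ gives $\nabla_yg_i(\bar w)r=0$. Likewise $\nabla_yh(\bar w)r=0$. This contradicts (SSOC) for the multiplier $\bar\pi$.

The last assertion follows because $F$ is locally Lipschitz continuous. □

Since $\mathcal F$ may fail to be Lipschitz continuous, the meaning of stationarity has to be fixed. Allowing infinite values, let
$$\mathcal F^\circ(x;d):=\limsup_{x'\to x,\ t\downarrow0}\frac{\mathcal F(x'+td)-\mathcal F(x')}{t}.$$
A vector $\nu$ is a *regular subgradient* at $x$ if $\mathcal F(x')\ge\mathcal F(x)+\nu^\top(x'-x)+o(\|x'-x\|)$.

**Definition 2.2** A point $x$ is *Clarke stationary* if $\mathcal F^\circ(x;d)\ge0$ for all $d$. It is *limiting stationary* if there are points $x_j\to x$ with regular subgradients $\nu_j\to0$.

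Limiting stationarity implies Clarke stationarity directly from the definitions. The condition defined by the Clarke normal cone to the epigraph lies between the two [15, Chap. 8]. Our main counterexample violates the weakest of these conditions, and hence all of them.

## 3 Direct search methods

A direct search method compares the current function value with the values at finitely many trial points; see the survey [9]. The quality of a finite set $D$ of nonzero directions is measured by its *cosine measure*, or vector density,
$$\rho(D):=\min_{\|e\|=1}\max_{d\in D}\frac{e^\top d}{\|d\|}.$$

The limitations of a fixed set of directions are well known [1]. For Lipschitz functions they are overcome by directions that become dense, as in Popović and Teel [12], on which [10] builds, and in mesh adaptive direct search [4]. Zhang and Lin [17] and Diouane et al. [6] allow inexact lower level solutions. The nonsmooth analysis in [6] assumes that $\mathcal F$ is Lipschitz continuous. Dense directions are also the tool in the nonsmooth parts of the recent papers [5, 11].

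Beyond Lipschitz functions, Vicente and Custódio [16] obtain stationarity along directions in which the function is directionally Lipschitz; see also the correction [2]. Our example has no such direction at its limit points. Audet, Bouchet and Bourdin [3] obtain local minimizers by adding a step that samples a ball of fixed radius densely. Such a step is outside the scheme of [10], in which all trial points lie at a distance of the order of the step size.

**Algorithm 1** Direct search with sufficient decrease

*Initialization:* Choose $x_0$, $t_0>0$, constants $0<c_1\le c_1'<1\le c_2$ and $0<\beta_{\min}\le\beta_{\max}$, and a continuous function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to0$ as $t\downarrow0$. For $k=0,1,\dots$ repeat the following steps.

*Step 1:* Choose a finite set $D_k$ of vectors with lengths in $[\beta_{\min},\beta_{\max}]$.

*Step 2 (successful iteration):* If some $d\in D_k$ satisfies $\mathcal F(x_k+t_kd)<\mathcal F(x_k)-\omega(t_k)$, take any such $d$, set $x_{k+1}=x_k+t_kd$, and choose $t_{k+1}\in[t_k,c_2t_k]$.

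*Step 3 (unsuccessful iteration):* Otherwise set $x_{k+1}=x_k$ and choose $t_{k+1}\in[c_1t_k,c_1't_k]$.

This is Algorithm 2 of [10], except that the contraction factors are kept away from one and the sets $D_k$ need not be nested. A run is called *dyadic* if $t_{k+1}\in\{t_k,2t_k\}$ in Step 2 and $t_{k+1}=t_k/2$ in Step 3. The next lemma is standard [9, 10].

**Lemma 3.1** *Under Assumption 1, every run has bounded iterates and $t_k\to0$. In particular, infinitely many iterations are unsuccessful.*

*Proof* The iterates stay in a compact level set, so the successful step sizes are bounded. Fix $s>0$. Each success with $t_k\ge s$ lowers $\mathcal F$ by at least a fixed positive amount, so there are finitely many of them. Afterwards every step size $t_k\ge s$ is contracted by a factor of at most $c_1'$. Hence $\limsup t_k\le c_2s$. □

## 4 Application to strongly stable bilevel programming problems

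Let $S:=\{d\in\mathbb R^n:\|d\|_\infty=1\}$, and let $G(N):=S\cap N^{-1}\mathbb Z^n$ be the complete grid on $S$. Let $1\le\ell<n$ and let $N$ divide $N'$. Denote by $G_\ell(N,N')$ the set of all $d\in G(N')$ with at most $\ell$ coordinates outside $N^{-1}\mathbb Z$. Then
$$|G_\ell(N,N')|\le2n\binom{n-1}{\ell}(2N+1)^{n-1-\ell}(2N'+1)^\ell. \tag{4.1}$$
The usual vertex rounding argument of linear programming shows that this grid is fine in any $\ell$ given directions.

**Lemma 4.1** *Let $e\in S$, and let $B$ have at most $\ell$ rows and $\|B\|\le1$. Then some $d\in G_\ell(N,N')$ satisfies*
$$\|d-e\|\le\sqrt n/N,\qquad\|B(d-e)\|\le\sqrt n/N'.$$

*Proof* The box $R=\prod_i[\lfloor Ne_i\rfloor/N,\lceil Ne_i\rceil/N]$ lies in $S$. A vertex of the nonempty polytope $\{e'\in R:Be'=Be\}$ has at most $\ell$ coordinates strictly between their bounds. Round these to the nearest multiples of $1/N'$. The resulting vector lies in $R$ and has the stated properties. □

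**Theorem 4.2** *Let Assumption 1 hold, and let $x_k\to\bar x$ along an infinite set $K$ of unsuccessful iterations.*

*(a) If $1-\rho(D_k)=o(t_k^2)$ along $K$, then $\bar x$ is Clarke stationary. If in addition all directions have length one, it is limiting stationary.*

*(b) Let the problem belong to $\mathcal P(n,\ell)$, $1\le\ell<n$. If $D_k\supseteq G_\ell(N_k,N_k')$ with $N_k\to\infty$ and $t_kN_k'\to\infty$ along $K$, then $\bar x$ is limiting stationary.*

*Proof* All limits are taken along $K$. In case (a), for each unit vector $e$ there is $d\in D_k$ with
$$\big\|d/\|d\|-e\big\|\le\sqrt{2(1-\rho(D_k))}=o(t_k).$$
The points $x_k+t_kd$ and $x_k+t_k\|d\|e$ have distance $o(t_k^2)$. By Theorem 2.1 their values differ by $o(t_k)$. Since the iteration is unsuccessful,
$$\mathcal F(x_k+t_k\|d\|e)\ge\mathcal F(x_k)-o(t_k)$$
uniformly in $e$. This gives $\mathcal F^\circ(\bar x;e)\ge0$.

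In case (b), apply Lemma 4.1 to $e\in S$ and $B(x_k+t_ke)$. By Theorem 2.1,
$$|\mathcal F(x_k+t_kd)-\mathcal F(x_k+t_ke)|=O\big(t_k/N_k+(t_k/N_k')^{1/2}\big)=o(t_k)$$
uniformly in $e$.

Let $\mathbb B$ be the unit ball in case (a) with unit directions, and the cube $[-1,1]^n$ in case (b). We have found positive numbers $\alpha_k\to0$ such that $\mathcal F>\mathcal F(x_k)-\alpha_kt_k$ on the boundary of $x_k+t_k\mathbb B$. As in the proof of [6, Theorem 3.1], minimize
$$\mathcal F(x)+\frac{\alpha_k}{t_k}\|x-x_k\|^2$$
over this set. The value at $x_k$ is smaller than every boundary value, so a minimizer $\tilde x_k$ is an interior point. Hence $-2\alpha_k(\tilde x_k-x_k)/t_k$ is a regular subgradient at $\tilde x_k$. These vectors tend to zero and $\tilde x_k\to\bar x$. □

**Corollary 4.3** *Let $1\le\ell<n$ and let $t^\ell M(t)\to\infty$ as $t\downarrow0$. There are finite sets $D(t)\subset S$, with $|D(t)|\le M(t)$ for small $t$, such that every run with $D_k\supseteq D(t_k)$ on every problem in $\mathcal P(n,\ell)$ has a limiting stationary accumulation point.*

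*Proof* Take $D(t)=G_\ell(N(t),N(t)\lceil1/t\rceil)$. By (4.1), $|D(t)|\le C_nN(t)^{n-1}t^{-\ell}$ for $t\le1$. Let $N(t)\to\infty$ slowly enough, and apply Lemma 3.1 and Theorem 4.2(b). □

## 5 Counterexamples and lower bounds

Fix $1\le\ell<n$, a number $\gamma\in(0,1]$, and a matrix $T\in\mathbb R^{\ell\times(n-\ell)}$ whose absolute row sums are at most $1/2$. Put
$$\delta:=\frac1{200n},\qquad\varepsilon:=\frac\delta4,\qquad\kappa:=10^{-9}n^{-3}.$$
For $x=(u,v)\in\mathbb R^{n-\ell}\times\mathbb R^\ell$ and $i=1,\dots,\ell$ define
$$b(x):=\frac{\|u\|^2-1}2,\qquad z(x):=v-Tu,\qquad a_i(x):=\frac{z_i(x)}{\gamma\kappa^2}-i\delta\,b(x)^2.$$
Let
$$\varphi(w):=\min\{\max\{|w|-1,0\},\varepsilon\},\qquad H(a,b):=|b|\,\varphi(a/b^2),\qquad H(a,0):=0.$$
We use the two functions
$$\mathcal F_1:=b+\|z\|_1+\frac1{6n}\sum_{i=1}^\ell H(a_i,b),\qquad
\mathcal F_2:=b^2-|b|+\|z\|_1+\frac1\varepsilon\sum_{i=1}^\ell H(a_i,b),$$
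and the set $\Sigma:=\{x:b(x)=0,\ z(x)=0\}$.

**Lemma 5.1** *Each of $\mathcal F_1,\mathcal F_2$ is the function $\mathcal F$ of a problem in $\mathcal P(n,\ell)$ with polynomial data. Its lower level problem is a convex quadratic program in $7\ell+2$ variables.*

*Proof* For $\xi\in\mathbb R^4$ write $\xi_\pm:=\frac12\big((\xi_1-\xi_2)\pm(\xi_3-\xi_4)\big)$. Consider
$$\tfrac12\|\xi\|^2-2b\xi_-+2(1+\varepsilon)\zeta\to\min_{\xi,\zeta},\qquad\xi\ge0,\qquad\pm(b\xi_+-a)\le\zeta. \tag{5.1}$$
At an optimal solution $\xi_1\xi_2=\xi_3\xi_4=0$ and $\zeta=|b\xi_+-a|$. The objective function then equals
$$\xi_-^2-2b\xi_-+\xi_+^2+2(1+\varepsilon)|b\xi_+-a|.$$
Thus $\xi_-=b$, and $\xi_+$ is the projection of $a/b$ onto $[-(1+\varepsilon)|b|,(1+\varepsilon)|b|]$, with $\xi_+=0$ if $b=0$. Consequently
$$\tfrac12(\xi_1+\xi_2+\xi_3+\xi_4)=\max\{|\xi_-|,|\xi_+|\}=|b|+H(a,b).$$
Similarly, the solution of
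$$\tfrac12(\xi_1^2+\xi_2^2)-a(\xi_1-\xi_2)\to\min_{\xi\ge0} \tag{5.2}$$
satisfies $\xi_1+\xi_2=|a|$.

Let the lower level problem be the separable sum of $\ell$ copies of (5.1), with $(a,b)=(a_i(x),b(x))$, and $\ell+1$ copies of (5.2), with $a=b(x),z_1(x),\dots,z_\ell(x)$. Then $\mathcal F_1$ and $\mathcal F_2$ are sums of a polynomial in $x$ and a linear function of $y(x)$. Their level sets are bounded because $H\ge0$.

Increasing all variables at unit rate leaves $\xi_+$ unchanged, which proves (MFCQ). The Hessian of the Lagrangian is the identity in the $\xi$-variables and zero elsewhere. In each copy of (5.1) the multipliers of the last two constraints add up to $2(1+\varepsilon)$, so one of them is positive. A vector in the subspace of Definition 1.2 with vanishing $\xi$-components therefore also has vanishing $\zeta$-components. This proves (SSOC). Deleting one of these two constraints from each copy leaves linearly independent gradients, so the defect is at most $\ell$. □

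**Lemma 5.2** *The only Clarke stationary point of $\mathcal F_1$ is its global minimizer $x=0$. No point of $\Sigma$ is limiting stationary for $\mathcal F_2$.*

*Proof* Moving $z_i$ towards zero with $u$ fixed does not increase $H(a_i,b)$. Near a point with $z_i\ne0$, both functions therefore decrease at rate at least one along a fixed coordinate direction.

Now keep $z$ fixed. Then $H(a_i,b)$ is a continuous, even, piecewise smooth function of $b$. For $b>0$ its derivative is $\varphi(w)-2(w+i\delta)\varphi'(w)$, where $w=a_i/b^2$. The modulus of this derivative is at most $\varepsilon+2(1+\varepsilon+\ell\delta)\le3$. Hence $\mathcal F_1$ increases with $b$ at rate at least $1/2$. The direction $(u,Tu)$ leaves $z$ unchanged, and so
$$\mathcal F_1^\circ\big(x;-(u,Tu)\big)\le-\|u\|^2/2.$$
Together with $\mathcal F_1\ge-1/2=\mathcal F_1(0)$, this proves the first assertion.

On the subspace $z=0$ we have $\mathcal F_2=b^2-|b|$. If $|b|\le1/4$, its directional derivative along one of $\pm(u,Tu)$ is $-(1-2|b|)\|u\|^2\le-1/4$. With the first paragraph, this shows that the regular subgradients of $\mathcal F_2$ are bounded away from zero near $\Sigma$. □

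For $b>0$ the function $\mathcal F_1$ has a valley around $z=0$, with depth proportional to $b$ and width proportional to $b^2$. The next theorem traps the iterates in this valley. The main difficulty is that a sequence of small decreases could climb its walls. The shifts $i\delta$ prevent this: at any time, at most one of the $2\ell$ walls meets the lattice on which the iterates lie.

**Theorem 5.3** *Consider a dyadic run on $\mathcal F_1$ with $t_0\le\kappa$, $z(x_0)=0$ and $b(x_0)=t_0/\kappa$. Let $\omega(t)<t/(2\sqrt n)$ for $t\le t_0$, and put $\tau_k:=\min_{j\le k}t_j$. Suppose that there are numbers $\eta_k$ with the following properties.*

*(D1) $\gamma\tau_k\le\eta_k\le1/(12n^2)$. Moreover $\eta_{k+1}=\eta_k$, except that $\eta_{k+1}=\eta_k/2$ is allowed when $\tau_{k+1}<\tau_k$.*

*(D2) If $t_k\le256t_0$, every $d\in D_k$ has $\|d\|_\infty\le1$, and either $\|z(d)\|_\infty>256\eta_k$ or all components of $z(d)$ are nonzero integer multiples of $\eta_k$.*

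*(D3) If $t_k=\tau_k$, then for every signed coordinate vector $e\in\mathbb R^{n-\ell}$ and every $\sigma\in\{\pm1\}^\ell$, some $d\in D_k$ has $u$-part $e$ and satisfies $\eta_k\le\sigma_iz_i(d)\le3\eta_k$ for all $i$.*

*Then, whichever successful directions are chosen, all accumulation points lie in $\Sigma$, and none is Clarke stationary. If $\ell=n-1$, the iterates converge.*

*Proof* Put $\theta:=1024n\kappa$. The constants satisfy
$$20\theta<\frac\varepsilon{6n},\qquad6\theta\le\varepsilon,\qquad3\varepsilon<\delta,\qquad2\ell\delta+3\varepsilon<\frac1{64}. \tag{5.3}$$
For $b>0$ let
$$W(b):=\gamma\kappa^2b^2,\qquad w_i:=\frac{z_i}{W(b)}-i\delta,\qquad P:=\frac b{6n}\sum_i\varphi(w_i),$$
so that $\mathcal F_1=b+\|z\|_1+P$. Define the valley and its floor by
$$V:=\{x:b>0,\ \|w\|_\infty<1+\varepsilon\},\qquad V_0:=\{x:b>0,\ \|w\|_\infty\le1\}.$$
We have $P=0$ on $V_0$, and $P\ge\varepsilon b/(6n)$ at points outside $V$ with $b>0$. At points of $V$ with $b\le1$,
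$$\|z\|_\infty\le(1+\varepsilon+\ell\delta)W(b)\le2W(b),\qquad b\le\mathcal F_1\le2b. \tag{5.4}$$

Let $\Phi_k:=\mathcal F_1(x_k)$ and $\Delta_k:=\tau_k\eta_k$. Note that $\Phi_k\le\Phi_0=t_0/\kappa\le1$. We prove by induction that

- (i) $x_k\in V$ and $P(x_k)\le4\theta\Phi_k$;
- (ii) $\Delta_k\ge W(\Phi_k)/64$;
- (iii) $t_k\le256\kappa\Phi_k$;
- (iv) $z(x_k)\in\Delta_k\mathbb Z^\ell$.

These statements hold for $k=0$, since $x_0\in V_0$ and $\Delta_0\ge\gamma t_0^2=W(\Phi_0)$. Assume them for $k$ and drop this index. By (iii), $t\le256t_0$, so (D2) applies. Primes refer to a trial point $x'=x+td$. From $\|u\|\le\sqrt3$ and $\|z(d)\|_\infty\le3/2$ we obtain
$$\max\{|b'-b|,\ \|z'-z\|_1\}\le2nt\le\theta\Phi/2\le\theta b. \tag{5.5}$$
In particular,
$$b'\ge\Phi/4,\qquad|W(b')/W(b)-1|\le3\theta. \tag{5.6}$$

*Unsuccessful iteration.* Statements (i), (iii) and (iv) persist, because $x$ is unchanged and $\Delta_{k+1}\in\{\Delta,\Delta/2,\Delta/4\}$. If $t>\tau$, then $t\ge2\tau$, so $\Delta$ is unchanged and (ii) persists too.

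Let $t=\tau$, and suppose that $\Delta\le W(b)/4$. Since $\|u\|>1$, some $j$ has $|u_j|\ge1/\sqrt n$. Take $d$ from (D3) with $e=-\operatorname{sgn}(u_j)e_j$ and $\sigma_iz_i\le0$ for all $i$. By (ii), (5.3), (5.4) and (5.6),
$$|z_i'|\le\max\{3\Delta,|z_i|-\Delta\}\le\left(1+\varepsilon+\ell\delta-\tfrac1{64}\right)W(b)\le(1-\ell\delta)W(b').$$
Thus $x'\in V_0$, and
$$\mathcal F_1(x')\le\Phi-\frac t{\sqrt n}+\frac{t^2}2+3\ell\eta t\le\Phi-\frac t{2\sqrt n}<\Phi-\omega(t).$$
This is impossible in an unsuccessful iteration. Therefore
$$\Delta_{k+1}\ge\Delta/4>W(b)/16\ge W(\Phi)/64,$$
which is (ii).

*Successful iteration.* Let $x'=x_{k+1}$. Then $\Phi/4\le b'\le\Phi'<\Phi$. Since $\Delta$ is unchanged, (ii) persists. By (5.5), (i) and (5.3),
$$P(x')<P(x)+\theta\Phi\le5\theta\Phi\le20\theta b'<\frac{\varepsilon b'}{6n}. \tag{5.7}$$
Hence $x'\in V$. Applying (5.4) at both points gives
$$t\|z(d)\|_\infty\le4W(\Phi)\le256\tau\eta.$$
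So $d$ satisfies the second alternative in (D2). Since $t/\tau$ is an integer, (iv) persists. Moreover
$$z_i'\ne z_i\quad\text{for every }i, \tag{5.8}$$
and $t\eta\le4W(\Phi)$. From $\eta^2\ge\gamma\Delta$ and (ii) we get $\eta\ge\gamma\kappa\Phi/8$. Hence $t\le32\kappa\Phi$ and $t_{k+1}\le64\kappa\Phi\le256\kappa\Phi'$, which is (iii).

It remains to bound $P(x')$. If $x'\in V_0$, then $P(x')=0$. If $x\in V_0$, the first inequality in (5.7) gives $P(x')<\theta\Phi\le4\theta\Phi'$.

Suppose that neither point lies in $V_0$. Then there are indices $i,j$ and signs $s,s'$ such that $sw_i$ and $s'w_j'$ both lie in $(1,1+\varepsilon)$. By (5.6) and $6\theta\le\varepsilon$,
$$\left|\frac{sz_i-s'z_j'}{W(b)}-(si-s'j)\delta\right|\le3\varepsilon. \tag{5.9}$$
Thus $|sz_i-s'z'_j|\le(2\ell\delta+3\varepsilon)W(b)<\Delta$. Both terms are multiples of $\Delta$, so $sz_i=s'z_j'$. Now (5.9) and $3\varepsilon<\delta$ force $si=s'j$, that is, $s=s'$ and $i=j$. This contradicts (5.8) and completes the induction.

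By Lemma 3.1, $\Delta_k\to0$. Statement (ii) gives $\Phi_k\to0$, and so $b(x_k)\to0$ and $z(x_k)\to0$. By Lemma 5.2 no point of $\Sigma$ is Clarke stationary. If $\ell=n-1$, then $\Sigma$ has two points, and $x_{k+1}-x_k\to0$ implies convergence. □

**Remark 5.4** Let $x\in\Sigma$ and $z_i(d)\ne0$. On the wall that $d$ ascends, with the other components of $z$ equal to zero, the derivative of $\mathcal F_1$ along $d$ is $|z_i(d)|/(6n\gamma\kappa^2b)+O(1)$. Letting $b\downarrow0$ gives $\mathcal F_1^\circ(x;d)=+\infty$. The descent cone at $x$ is therefore nonempty but has no interior, so the positive aperture of [10, Theorem 4.6] is lost without (CRCQ).

The compactness of the joint feasible set assumed in [10] plays no role here. A redundant constraint $\|x\|^2+\|y\|^2\le R$ with large $R$ changes nothing near the level set or at the trial points.

We can now characterize the sufficient rates.

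**Theorem 5.5** *Let $n\ge2$ and let $\chi:(0,\infty)\to(0,\infty)$ be nondecreasing. The following statements are equivalent.*

*(a) On every problem in $\mathcal P(n)$, every run with $1-\rho(D_k)\le\chi(t_k)$ for all $k$ has a Clarke stationary accumulation point.*

*(b) $\liminf_{t\downarrow0}\chi(t)/t^2=0$.*

*If (b) fails, then for every $\omega$ there is a counterexample with rational polynomial data in which the sets $D_k$ are nested complete grids and $\rho(D_k)\to1$. From its starting data, every dyadic run with these grids converges to a point that is not Clarke stationary.*

*Proof* Assume (b), and take $s_j\downarrow0$ with $\chi(s_j)/s_j^2\to0$. For large $j$, let $k_j$ be the last index with $t_{k_j}\ge c_1s_j$. It exists by Lemma 3.1. This iteration is unsuccessful and $t_{k_j}<s_j$. Hence $k_j\to\infty$ and
$$\frac{1-\rho(D_{k_j})}{t_{k_j}^2}\le\frac{\chi(s_j)}{c_1^2s_j^2}\to0.$$
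Theorem 4.2(a), applied to a convergent subsequence, gives (a).

If (b) fails, there are $c,\bar t>0$ with $\chi(t)\ge ct^2$ for $t\le\bar t$. Choose an integer $r\ge0$ with $n4^{-r-1}\le c$, and take $\mathcal F_1$ with
$$\ell=n-1,\qquad T=(1/3,\dots,1/3)^\top,\qquad\gamma=2^{-r}/3.$$
Let $t_0\le\bar t$ be a power of two, chosen together with $x_0$ as in Theorem 5.3. Set
$$N_k:=2^r/\tau_k,\qquad D_k:=G(N_k),\qquad\eta_k:=\frac1{3N_k}=\gamma\tau_k.$$
The sets $D_k$ are nested and (D1) holds.

For $d\in D_k$ we have $z_i(d)=d_{i+1}-d_1/3\in\eta_k\mathbb Z$. If $|d_1|=1$, none of these numbers vanishes, because $1/3$ is not a dyadic rational. Otherwise $|d_{i+1}|=1$ for some $i$, and $|z_i(d)|\ge2/3>256\eta_k$. This is (D2). The two grid points adjacent to $\pm1/3$ have distance $\eta_k$ and $2\eta_k$ from it, which gives (D3). Theorem 5.3 applies.

Finally, every $e\in S$ has $\|e\|\ge1$ and lies within distance $\sqrt n/(2N_k)$ of $D_k$. It therefore makes an acute angle of sine at most $\sqrt n/(2N_k)$ with some $d\in D_k$. Hence
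$$1-\rho(D_k)\le\frac n{4N_k^2}\le c\tau_k^2\le\chi(\tau_k)\le\chi(t_k).$$
□

In this example the mesh of the trial points is proportional to the square of the step size whenever $t_k=\tau_k$. This is the customary scaling in mesh adaptive direct search [4]. It lies exactly on the wrong side of the threshold.

The last theorem shows that the exponent in Corollary 4.3 cannot be lowered, however the directions are placed.

**Theorem 5.6** *Let $1\le\ell<n$ and $\beta>0$. Let $D(t)$, $t>0$, be nonempty finite sets of vectors with $\beta\le\|d\|_\infty\le1$, and suppose that*
$$\sum_{j\ge0}2^{-j\ell}\,|D(2^{-j})|<\infty. \tag{5.10}$$

*(a) There are a polynomial problem in $\mathcal P(n,\ell)$ and a point $x_0$ that is not limiting stationary such that no dyadic run with $D_k=D(t_k)$ and $t_0\in\{1,\frac12,\frac14,\dots\}$ ever leaves $x_0$.*

*(b) One can add at most $2^{\ell+1}(n-\ell)$ vectors to each $D(t)$ so that the resulting sets $D'(t)$ have the following property. For some polynomial problem in $\mathcal P(n,\ell)$, every $\omega$ and suitable starting data, no dyadic run with $D_k=D'(t_k)$ has a Clarke stationary accumulation point.*

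*Proof* We choose $T$ as in the convergence half of Khintchine's theorem on Diophantine approximation. Let its entries be independent and uniform on $[0,1/(2n)]$. For $d\in S$ and $0<s<1/2$,
$$\operatorname{Prob}\{\|z(d)\|_\infty\le s\}\le(4ns)^\ell. \tag{5.11}$$
Indeed, if a $v$-component of $d$ has modulus one, then $\|z(d)\|_\infty\ge1/2$. Otherwise some $u$-component has modulus one. Conditionally on the other columns of $T$, the components of $z(d)$ are then independent and uniform on intervals of length $1/(2n)$.

Put
$$m_j:=2^j\min\{\|z(d)\|_\infty:d\in D(2^{-j})\}.$$
Applying (5.11) to $d/\|d\|_\infty$ and using (5.10), we find $\sum_j\operatorname{Prob}\{m_j\le R\}<\infty$ for every positive integer $R$. By the Borel–Cantelli lemma, $m_j\to\infty$ almost surely. Also, almost surely all $m_j$ are positive. Fix $T$ with both properties.

(a) Take $\mathcal F_2$ with $\gamma\in(0,1]$ so small that $8\gamma\kappa^2n^2\le\inf_jm_j$, and let $x_0\in\Sigma$. A trial point $x_0+td$ with $t=2^{-j}\le1$ satisfies $|b|\le2nt$ and
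$$\|z\|_\infty\ge m_jt^2\ge2\gamma\kappa^2b^2.$$
Hence $H(a_i,b)=\varepsilon|b|$ for some $i$, and $\mathcal F_2(x_0+td)\ge0=\mathcal F_2(x_0)$. Every iteration is unsuccessful. By Lemma 5.2, $x_0$ is not limiting stationary.

(b) Take $\mathcal F_1$ with $\gamma=1$. For $t\le1/2$, add to $D(t)$ the vectors $(e,Te+t\sigma)\in S$, where $e$ is a signed coordinate vector and $\sigma\in\{\pm1\}^\ell$. Choose starting data as in Theorem 5.3, with $t_0$ a power of two so small that $m_j>256$ whenever $2^{-j}\le256t_0$.

Put $\eta_k=\tau_k$, so that (D1) holds. The original vectors satisfy the first alternative of (D2). The added ones have $z(d)=t_k\sigma$, so they satisfy the second alternative and provide (D3). Theorem 5.3 applies. □

Condition (5.10) holds, for example, if $|D(t)|=O\big(t^{-\ell}/\log^2(1/t)\big)$. Part (b) shows that Corollary 4.3, which admits additional directions, fails for such sets even if only Clarke stationarity is requested.

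## 6 Conclusion

The constant rank condition cannot be deleted from the convergence theorem of Mersha and Dempe. It can be replaced by a condition on the algorithm, namely $1-\rho(D_k)=o(t_k^2)$, and the corresponding condition with $O(t_k^2)$ is insufficient. For defect at most $\ell$, $1\le\ell<n$, the number of prescribed directions needed for limiting stationarity has exponent exactly $\ell$.

A logarithmic gap remains between Corollary 4.3 and Theorem 5.6. For Clarke stationarity, our bound on the number of directions applies only to guarantees that persist when directions are added. The lower bounds also do not cover methods that compute their directions from observed function values or lower level solutions.
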